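# Central Limit Theorems for Discrete-to-Continuous Limits of Determinantal Point Processes, up to Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete determinantal point process (DPP) that selects $m$ out of $n$ iid points is known to resemble a continuous DPP when $n$ is much larger than $m$. We show that it has the fluctuations of the continuous process even when it keeps a positive fraction of the data.

For the discrete orthogonal polynomial ensemble on a torus of any dimension, with data drawn from an unknown density $p$, we prove that the continuous central limit theorem holds conditionally on the data, with the same variance, whenever $\limsup m/n<\min p$. Above this density, no subsample can even be equidistributed. We prove the same for the harmonic ensemble on the two-dimensional sphere, and on every sphere for uniform data. For uniform data on the circle we find the exact threshold: the theorem holds if and only if $(n-m)/\sqrt n\to\infty$. The proofs rest on a conformal symmetry that survives discretization.

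## 1. Introduction

Smooth linear statistics of a well-chosen continuous DPP with $m$ points in dimension $d$ have Gaussian fluctuations with variance of order $m^{1-1/d}$, against $m$ for independent points [2, 7, 11]. In applications, however, the points must often be picked from a data set $X_n=\{x_1,\dots,x_n\}$, and one uses a discrete DPP.

Jaquard and Keriven [9] showed that, for iid data, the moments of linear statistics of such a process converge to those of a continuous DPP as soon as the kernels are close. In their theory $m$ is fixed, whereas the advantage of DPPs appears as $m\to\infty$. They ask in their discussion whether the central limit theorems (CLTs) for orthogonal polynomial and harmonic ensembles also transfer. We study the following quantitative form of their question.

> *How many of the $n$ data points can a discrete DPP keep, and still obey the CLT of its continuous counterpart?*

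Comparing kernels cannot settle this. When $m$ is proportional to $n$, iid data have gaps much wider than the distance between selected points, and the Gram matrix is ill-conditioned. Even equality of the kernels is not enough, as the next example shows.

Let $X_n$ consist of the $m$-th roots of unity and their rotations by an angle $\beta/m$, so that $n=2m$. The functions $1,z,\dots,z^{m-1}$ are orthonormal for the empirical measure, so the discrete kernel is exactly the restriction of the continuous one. Yet $\sum_{z\in\mathcal S}z$ has variance $\sin^2(\beta/2)$ under the discrete process, and variance $1$ under the continuous one. We show that random data are free of such resonances.

### 1.1. Summary of contributions and outline

**Theorem 1.1 (informal).** *Let $X_n$ be iid with density $p$ on a torus or on $\mathbb S^2$, or uniform on any sphere. Select $m\to\infty$ points with the discrete polynomial DPP.*

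*i) If $\limsup m/n<\min p$ then, conditionally on the data, centered linear statistics are asymptotically Gaussian, with the variance of the continuous DPP.*

*ii) For uniform data on the circle, this conclusion holds if and only if $(n-m)/\sqrt n\to\infty$.*

The sampler does not use $p$ or any estimate of it. For uniform data it may keep 99% of the points. On the circle, discarding slightly more than $\sqrt n$ points already produces the fluctuations of the eigenvalues of a random unitary matrix.

**Outline.**

- Section 2 recalls the ensembles, and section 3 states the results in detail.
- Section 4 proves an identity for covariances, obtained by moving the data along a conformal flow.
- Sections 5, 6 and 7 apply it to tori, spheres and the circle.
- Section 8 discusses what remains open.

Estimates on small eigenvalues of Gram matrices are proved in the appendix.

### 1.2. Related work

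**Variance transfer.** The discrete polynomial DPP appears in [19], and a first transfer of variance to iid data is in [1]. The closest result to ours is that of Tran, Gupta, Bardenet and Ghosh [17]. For general kernels, given $p$ or an estimate of it, they compare the two variances up to a factor $2$ and an additive error. In our setting this error has order $m^2/\sqrt n$, and it is negligible when $n\gg m^{2+2/d}$. Tran, Gupta and Ghosh [18] prove upper bounds of order $m^{1-1/d}$ for graph Laplacian DPPs. These works cover more general spaces than ours. We obtain the limit law and its exact variance, with $n$ proportional to $m$.

**Discrete ensembles at positive density.** CLTs in this regime are known on one-dimensional lattices, through discrete loop equations [4, 5] or recurrence coefficients [6]. Like [2, 6, 8], we deduce fluctuations from recurrence relations. The difficulty here is to find the asymptotics of these relations for random nodes.

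**Borrowed ideas.** Infinitesimal changes of variables are standard for log-gases [10]. Absorbing a perturbation into the law of the disorder is known in physics as statistical tilt symmetry [14]. In the appendix we use the soft local times of Popov and Teixeira [13] and a density argument of Nitzan and Olevskii [12]. They replace stable sampling inequalities, which fail for Poisson points [3].

### 1.3. Notations

As in [9], $\mathbb P$ and $\mathbb E$ refer to the data, while $\mathbf E$, $\mathbf{Var}$ and $\mathbf{Cov}$ refer to the DPP given the data. We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. A function $f$ is identified with the matrix $\mathrm{diag}(f(x_i))$. Constants $c,C>0$ may depend on the test functions and on fixed parameters, but not on $m$ or $n$.

## 2. Background on polynomial ensembles

Let $\mathcal X$ be the torus $\mathbb T^d\subset\mathbf C^d$, $d\ge1$, or the sphere $\mathbb S^d\subset\mathbf R^{d+1}$, $d\ge2$. Let $\omega$ be its uniform probability measure. The data are iid with law $p\,\omega$, where $p\in C^1$ and $p_{\min}=\min p>0$. Their empirical measure is $\mu_n$.

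We define a space $\mathcal V_L$ of dimension $m$, and a scale $N\asymp m/L\asymp m^{1-1/d}$, as follows.

- On the torus, $\mathcal V_L$ is spanned by the monomials $x^a$ with $a\in B_L=\{0,\dots,L-1\}^d$, and $N=L^{d-1}$.
- On the sphere, $\mathcal V_L$ consists of the polynomials of degree at most $L$, and $N=dm/L$.

Given a basis $(g_a)$ of $\mathcal V_L$, the *continuous ensemble* has density proportional to $|\det(g_a(y_b))|^2$ with respect to $\omega^{\otimes m}$. It is the Dirichlet DPP of [7] on the torus, the circular unitary ensemble on the circle, and the harmonic ensemble on the sphere.

The *discrete ensemble* selects $\mathcal S\subset X_n$, $|\mathcal S|=m$, with probability proportional to the same squared determinant. Its kernel for the counting measure is the orthogonal projection $P$ of $\mathbf C^n$ onto $\{(g(x_i))_i:g\in\mathcal V_L\}$. Put $Q=I-P$ and $\tau_i=P_{ii}$. By analyticity, almost surely no nonzero $g\in\mathcal V_L$ vanishes at $m$ data points.

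Let $\Lambda(f)=\sum_{x\in\mathcal S}f(x)$. We write $T(f)$ for its conditional mean, $\mathbf{Var}(f)$ for its variance and $\mathbf{Cov}(f,g)$ for the bilinear covariance. Then
$$T(f)=\operatorname{tr}(Pf),\qquad \mathbf{Cov}(f,g)=\operatorname{tr}(PgQf),$$
and, for real $f$,
$$\mathbf{Var}(f)=\tfrac12\|[P,f]\|_F^2=\tfrac12\sum_{i,j}|P_{ij}|^2(f(x_i)-f(x_j))^2.\tag{2.1}$$
The cumulants of order $r\ge2$ are given by Soshnikov's formula [15], which also holds for the continuous ensemble:
$$\kappa_r(f)=\sum_{s\ge1}\ \sum_{\substack{r_1+\dots+r_s=r\\ r_i\ge1}}\frac{(-1)^{s-1}\,r!}{s\,r_1!\cdots r_s!}\Big[\operatorname{tr}(f^{r_1}P\cdots f^{r_s}P)-\operatorname{tr}(f^rP)\Big].\tag{2.2}$$

We use the same notation when $\mathcal V_L$ is replaced by an *admissible* space. On the sphere this means $\mathcal V_\ell$ with $|\ell-L|\le\log L$. On the torus it means the span of the $x^a$, $a\in B$, for a box $B\subset\mathbf Z^d$ whose side lengths are within $\log L$ of $L$.

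For a fixed polynomial $f$ (trigonometric, on the torus), $QfP$ has bounded norm and rank $O(N)$. Hence $\kappa_r(f)=O(N)$. Comparing $f$ with the ambient coordinates in (2.1) then gives
$$\mathbf{Var}(f)\le CN\|f\|_{C^1}^2\qquad\text{for all real } f\in C^1,\tag{2.3}$$
with $C$ independent of $f$.

## 3. Fluctuation coherency

For real $f\in C^1$, set
$$\sigma^2(f)=\sum_{k\in\mathbf Z^d}|k|_1|\hat f(k)|^2\ \text{ on }\mathbb T^d,\qquad \sigma^2(f)=\int\sum_{k\ge1}k\,|\widehat{f\circ\gamma}(k)|^2\,d\gamma\ \text{ on }\mathbb S^d,$$
where $\gamma$ is a uniformly random unit-speed great circle. The variance of $\Lambda(f)$ under the continuous ensemble is $N\sigma^2(f)+o(N)$. See [7, 11]; we also recover this below.

**Definition 3.1.** The discrete ensemble is *fluctuation-coherent* if, for every real $f\in C^1(\mathcal X)$,
$$\frac{\mathbf{Var}(f)}N\to\sigma^2(f)\qquad\text{and}\qquad \mathrm{Law}\Big(\frac{\Lambda(f)-T(f)}{\sqrt N}\ \Big|\ X_n\Big)\to\mathcal N(0,\sigma^2(f)),$$
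both in $\mathbb P$-probability as $L\to\infty$, with $n=n(L)$.

**Theorem 3.2.** *Assume $\limsup m/n<p_{\min}$. The discrete ensemble is fluctuation-coherent in each of the following cases:*

*i) $\mathcal X=\mathbb T^d$, for any $d\geq 1$;*

*ii) $\mathcal X=\mathbb S^2$;*

*iii) $\mathcal X=\mathbb S^d$, for any $d\geq2$, and $p=1$.*

**Theorem 3.3.** *Let $\mathcal X=\mathbb T^1$, $p=1$ and $m\le n$, with $m\to\infty$. If $(n-m)/\sqrt n\to\infty$, the discrete ensemble is fluctuation-coherent. Otherwise, the convergence in law in definition 3.1 fails for $f(z)=\operatorname{Re}z$.*

The next statement locates the centering $T(f)$.

**Proposition 3.4.** *Under the assumptions of theorem 3.2, let $f\in C^1$ be real.*

*i) $T(f)/m\to\int f\,d\omega$ in probability.*

*ii) If $p=1$, then $\mathbb E|T(f)-m\int f\,d\omega|^2=o(m)$.*

*iii) If $p=1$ and $m\log m=o(n)$, this quantity is $o(N)$. The CLT then holds with the centering $m\int f\,d\omega$.*

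**Remark 3.5.** The constant $p_{\min}$ is optimal for i). If $\liminf m/n>p_{\min}$, a small neighbourhood $O$ of a minimizer of $p$ contains fewer than $(1-c)m\,\omega(O)$ data points with high probability. No subsample of size $m$ is then equidistributed.

Polynomials are dense in $C^1$. By (2.3) and the method of moments, fluctuation coherency therefore follows once we know that, for real polynomials $f$,
$$\mathbf{Var}(f)/N\to\sigma^2(f),\qquad \kappa_r(f)/N^{r/2}\to0\quad(r\ge3),\qquad\text{in probability.}\tag{3.1}$$
For $d\ge2$ the second condition is automatic, since $\kappa_r(f)=O(N)$ and $N\to\infty$.

## 4. A conformal identity for discrete ensembles

### 4.1. Moving the data

Let $h(x)=u\cdot x$ on the sphere, or $h(x)=\operatorname{Re}(\bar u\,x(j))$ on the torus, where $|u|=1$ and $x(j)$ is the $j$-th coordinate. Let $\phi_s$ be the flow of $\nabla h$. Put $\lambda=\ell$ for the space $\mathcal V_\ell$ on the sphere. Put $\lambda=(L_j-1)/2$ for a box with $j$-th side length $L_j$.

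**Proposition 4.1.** *For any such space of dimension at most $n$, and any $f\in C^1$, almost surely*
$$\frac{d}{ds}\,T(f)(\phi_sX_n)=\big[T(\nabla h\cdot\nabla f)-2\lambda\,\mathbf{Cov}(f,h)\big](\phi_sX_n).\tag{4.1}$$
*Consequently, with $\varsigma=-\operatorname{div}(p\nabla h)/p$,*
$$\mathbb E\,T(\nabla h\cdot\nabla f)-2\lambda\,\mathbb E\,\mathbf{Cov}(f,h)=\mathcal R,\qquad \mathcal R:=\mathbb E\Big[T(f)\sum_i\varsigma(x_i)\Big].\tag{4.2}$$

*Proof.* Let $w_s=\cosh s+h\sinh s$. On the sphere, $\phi_s$ sends $h$ to $(h\cosh s+\sinh s)/w_s$ and divides the components orthogonal to $u$ by $w_s$. Hence $g\mapsto w_s^\ell\,(g\circ\phi_s)$ is a bijection of $\mathcal V_\ell$.

On the torus, translating the box does not change the DPP, so we may assume that its $j$-th side is $\{0,\dots,L_j-1\}$. The flow acts on $z=x(j)$ by $z\mapsto(z+a)/(1+\bar az)$, where $a=u\tanh(s/2)$. The map $g\mapsto(1+\bar az)^{L_j-1}(g\circ\phi_s)$ is a bijection of the space, and $|1+\bar az|^2$ is proportional to $w_s$.

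In both cases, the law of the selected *indices* for $\phi_sX_n$ is therefore their law for $X_n$, reweighted by $\prod_{x\in\mathcal S}w_s(x)^{-2\lambda}$. Differentiating gives (4.1) at $s=0$, and the group property gives it for all $s$.

The points $\phi_s(x_i)$ are iid with a density $p_s$ such that $\partial_sp_s|_{s=0}=\varsigma p$. Differentiating $\mathbb E\,T(f)(\phi_sX_n)=\int T(f)\,d(p_s\omega)^{\otimes n}$ gives (4.2). All derivatives are bounded for fixed $n$, which justifies this step. ∎

By linearity, (4.2) also holds on the torus for $h=x(j)^{\pm1}$. The terms on its left have order $m$. We now show that $\mathcal R=o(m)$.

### 4.2. The influence of one data point

Until the end of section 6, and in the appendix, we assume that for some fixed $\varepsilon>0$,
$$m\le(1-\varepsilon)\,n\,p_{\min},\qquad\|\nabla\log p\|_\infty\le1/\varepsilon.\tag{4.3}$$
In this section and in the appendix, $p$ may depend on $L$.

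Fix a small $\eta>0$, and set
$$L'=\lfloor(1+\eta)L\rfloor,\qquad M=\dim\mathcal V_{L'},\qquad n_0=\lceil(1+3\eta)M/p_{\min}\rceil.$$
We choose $\eta$ so that $n_0\le(1-\eta)n$ for large $L$.

Call $x_i$ *frozen* if $1-\tau_i\le L^{-1/4}$, and let $\mathsf F$ be the number of frozen points. On the torus, let $D(A)$ be the Gram determinant of $(x^a)_{a\in A}$ in $L^2(\mu_n)$. The following is proved in the appendix.

**Proposition 4.2.** *Uniformly over admissible spaces, $\mathbb E\,\mathsf F\le Cm\theta_L$, where $L^{-1/2}\le\theta_L\to0$. On the torus one can take $\theta_L=\log\log L/\log L$, and moreover*
$$-\log D(B_{L'})=O_{\mathbb P}\big(m(\log L)^{1/d}\big).\tag{4.4}$$

**Corollary 4.3.** *The following hold uniformly over admissible spaces. If $f$ is a polynomial, then $|\mathcal R|\le Cm\theta_L$. If $f\in C^1$ is real, the variances of $T(f)$ and of $\mathbf{Var}(f)$ with respect to the data are $o(m)$.*

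*Proof.* Let $P^{(i)}$ be the kernel for the data without $x_i$, extended by zero. Write $\Delta_i\Psi=\Psi(X_n)-\Psi(X_n\setminus x_i)$. Let $\mathbf e_i$ be the $i$-th basis vector of $\mathbf C^n$, and let $q=Q\mathbf e_i/\sqrt{1-\tau_i}$. Decomposing $\operatorname{ran}P+\mathbf C\mathbf e_i$ orthogonally in two ways gives
$$P^{(i)}+\mathbf e_i\mathbf e_i^*=P+qq^*.$$
Therefore
$$\Delta_iT(f)=f(x_i)-q^*fq=\frac{(QfP)_{ii}}{1-\tau_i}.$$
Using the first expression at frozen points and the second elsewhere,
$$\sum_i|\Delta_iT(f)|\le2\|f\|_\infty\mathsf F+L^{1/4}\|QfP\|_1.$$
Since $\varsigma(x_i)$ is centered and independent of the other points, $\mathcal R=\sum_i\mathbb E[\varsigma(x_i)\Delta_iT(f)]$. As $\varsigma$ is bounded and $\|QfP\|_1=O(N)$, the first claim follows.

Next let $\beta_i=\|(f-f(x_i))q\|\le2\|f\|_\infty$. By (2.1), $\sum_i(1-\tau_i)\beta_i^2=2\mathbf{Var}(f)$. Hence
$$\mathbb E\sum_i\beta_i^2\le C\,\mathbb E\mathsf F+CNL^{1/4}=o(m).$$
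Since $\sum_{j\ne i}|q_j|^2=\tau_i$, we have $|\Delta_iT(f)|^2\le\tau_i\beta_i^2$. Also, $[P^{(i)},f]-[P,f]=[qq^*,f-f(x_i)]$ has trace norm at most $2\beta_i$, so (2.1) gives $|\Delta_i\mathbf{Var}(f)|\le C\beta_i$. The Efron–Stein inequality concludes. ∎

*Proof of proposition 3.4.* For i), it remains to show that $\mathbb E\,T(f)/m\to\int f\,d\omega$ for polynomials. This is done in lemmas 5.3 and 6.2. For ii), symmetry gives $\mathbb E\,T(f)=m\int f\,d\omega$, and corollary 4.3 applies.

For iii), note that the reproducing kernel of $\mathcal V_L$ in $L^2(\omega)$ equals $m$ on the diagonal. By the matrix Chernoff bound [20], the unnormalized Gram matrix of the data is at least $(n/2)I$, except with probability $me^{-n/(8m)}$. When it is, $\tau_i\le2m/n$ for all $i$, so $\sum_i\tau_i\beta_i^2\le CNm/n$. Otherwise $\sum_i\tau_i\beta_i^2\le Cm$. We conclude with Efron–Stein again. ∎

## 5. Orthogonal polynomial ensembles on the torus

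For finite $A\subset\mathbf Z^d$, let $P_A$ be the projection onto the span of the vectors $(x_i^a)_i$, $a\in A$. Put $T_A(f)=\operatorname{tr}(P_Af)$. All sets below have at most $n$ elements, so $P_A$ has rank $|A|$. Since $x^kP_Ax^{-k}=P_{A+k}$, both $T_A$ and $D(A)$ are invariant under translation of $A$.

In the continuous setting, $P_AP_{A'}=P_{A\cap A'}$. We shall prove that this remains true, to the required precision, for *nearby boxes*. These are the boxes whose faces are within a fixed distance of those of $B_L$.

### 5.1. Angles between faces

For disjoint sets $A,E,F$, put
$$\Pi_{E|A}=P_{A\cup E}-P_A,\qquad\delta(E;F|A)=\operatorname{tr}(\Pi_{E|A}\Pi_{F|A}),\qquad D(F|A)=\frac{D(A\cup F)}{D(A)}.$$
The quantity $\delta$ is translation invariant and nondecreasing in $F$. It increases by at most $1$ when one element is added to $F$. The quantity $D(F|A)$ is at most $1$ and nonincreasing in both sets. For $G$ disjoint from $A,E,F$, we also have
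$$\delta(E;G\cup F|A)\le\delta(E;G|A)+\delta(E;F|A\cup G),\tag{5.1}$$
$$\delta(E;F|A)\le\log D(F|A)-\log D(F|A\cup E).\tag{5.2}$$

For (5.1), write $\Pi_{G\cup F|A}=\Pi_{G|A}+\Pi_{F|A\cup G}$, and bound $\Pi_{E|A}$ by $P_{A\cup G\cup E}$ in the second term. For (5.2), let $\vartheta_j$ be the principal angles between the ranges of $\Pi_{E|A}$ and $\Pi_{F|A}$. The left side is $\sum\cos^2\vartheta_j$ and the right side is $-\sum\log\sin^2\vartheta_j$.

For a box $B$ and a signed coordinate vector $e$, let $\partial_eB=(B+e)\setminus B$. Write $\delta_{e,e'}(B)=\delta(\partial_eB;\partial_{e'}B|B)$.

**Lemma 5.1.** *For nearby boxes $B$ and $e\ne e'$, we have $\delta_{e,e'}(B)=o_{\mathbb P}(N)$.*

*Proof.* Let $L_e$ be the side length of $B$ in direction $e$. For $h=x^{-e}$ and $f=x^{k+e}$, identity (4.2) reads
$$(1+k\cdot e)\,\mathbb E\,T_B(x^k)-(L_e-1)\,\mathbb E\operatorname{tr}\big(P_B(I-P_{B-e})x^k\big)=\mathcal R.\tag{5.3}$$

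*Opposite faces.* Apply (5.3) with $k=0$ to the box $B\cup\partial_eB$. The trace is then $|\partial_eB|-\delta_{e,-e}(B)$, and we obtain the exact formula
$$L_e\,\mathbb E\,\delta_{e,-e}(B)=\mathcal R-|\partial_eB|.\tag{5.4}$$
Thus $\mathbb E\,\delta_{e,-e}(B)\le CN\theta_L$ whenever $B\cup\partial_eB$ is admissible.

*Adjacent faces* ($d\ge2$). We show that a correlation between two such faces would persist as the box grows, which would make the Gram determinant too small. Let
$$R=\lfloor(\log L)^{3/4}\rfloor,\qquad B^s=B\cup(B+e)\cup\dots\cup(B+se),\qquad E=\partial_eB,\qquad F=\partial_{e'}B.$$
The box $B^s-se$ is $B$ with $s$ layers added on the side opposite to $E$. Using monotonicity, and then (5.1) once for each layer,
$$\delta_{e,e'}(B)\le\sum_{r<s}\delta_{e,-e}(B^r)+\delta(E;F|B^s-se).$$
The last term equals $\delta(\partial_eB^s;F+se|B^s)$, which is at most $\delta(\partial_eB^s;F|B^s)+CsL^{d-2}$. Average over $0\le s<R$. The bounds given by (5.2) telescope, so
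$$\delta_{e,e'}(B)\le\sum_{r<R}\delta_{e,-e}(B^r)+CRL^{d-2}-\frac1R\log D(F|B^R).$$

Now add $J=\lfloor\eta L/2\rfloor$ layers to $B^R$ in direction $e'$. By monotonicity and translation invariance, each one multiplies the Gram determinant by at most $D(F|B^R)$. The final box fits in a translate of $B_{L'}$, so $D(B_{L'})\le D(F|B^R)^J$. With (4.4),
$$\frac{\delta_{e,e'}(B)}N=O_{\mathbb P}\Big(R\theta_L+\frac RL+\frac{(\log L)^{1/d}}R\Big)=o_{\mathbb P}(1).\qquad∎$$

### 5.2. Fluctuation coherency

**Lemma 5.2.** *For nearby boxes, $\|P_BP_{B'}-P_{B\cap B'}\|_1=o_{\mathbb P}(N)$.*

*Proof.* Let $\Pi_e$ and $\Pi_{e'}$ be the increments of $P_B$ when the face $e$, or the face $e'\neq e$, moves outward by one step. Let $\Pi$ be the increment when both move. It dominates the other two, so
$$\|\Pi-\Pi_e-\Pi_{e'}\|_F^2=\operatorname{tr}(\Pi-\Pi_e-\Pi_{e'})+2\delta_{e,e'}(B).$$
The trace is $0$ for opposite faces and $O(L^{d-2})$ for adjacent ones. The matrix has rank $O(N)$, so its trace norm is $o_{\mathbb P}(N)$.

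The boxes $B$ and $B'$ are obtained from $B\cap B'$ by moving disjoint sets of faces. Let $B''$ be the smallest box containing both. Summing finitely many of the preceding relations gives
$$\|P_{B''}-P_B-P_{B'}+P_{B\cap B'}\|_1=o_{\mathbb P}(N).$$
Multiply by $P_B$ on the left. ∎

**Lemma 5.3.** *For nearby boxes and fixed $k\ne0$, we have $\mathbb E\,T_B(x^k)=o(m)$ and $T_B(x^k)-T_{B'}(x^k)=o_{\mathbb P}(N)$.*

*Proof.* It is enough to take $B'=B\cap(B-e)$. By lemma 5.2 and bounded convergence, (5.3) becomes
$$(1+k\cdot e)\,\mathbb E\,T_B(x^k)=(L_e-1)\,\mathbb E[T_B(x^k)-T_{B'}(x^k)]+o(m).$$
Replacing $e$ by $-e$ only translates $B'$, so the expectation on the right is unchanged. Choosing $e$ with $k\cdot e\ne0$ and subtracting gives $\mathbb E\,T_B(x^k)=o(m)$. The same equation then shows that $T_B(x^k)-T_{B'}(x^k)$ has mean $o(N)$, for every $e$.

If $d\ge2$, its standard deviation is $o(\sqrt m)=o(N)$ by corollary 4.3, and we are done. If $d=1$, put $\Pi=P_B-P_{B'}$ and write
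$$\operatorname{tr}(\Pi x^k)=\operatorname{tr}(\Pi x^k\Pi)=\operatorname{tr}\big((P_B-P_{B'})(P_{B+k}-P_{B'+k})x^k\big).$$
Expand the product and apply lemma 5.2. The four intersections cancel in pairs, leaving $o_{\mathbb P}(1)$. ∎

*Proof of theorem 3.2, i).* Fix $k_1,\dots,k_s\in\mathbf Z^d$ with sum $k$, and let $B'=\bigcap_{j\le s}(B_L+k_1+\dots+k_j)$. Move the monomials to the right and apply lemmas 5.2 and 5.3:
$$\operatorname{tr}(x^{k_1}P\cdots x^{k_s}P)-\operatorname{tr}(x^kP)=T_{B'}(x^k)-T_{B_L}(x^k)+o_{\mathbb P}(N)=(|B'|-m)\mathbf 1_{k=0}+o_{\mathbb P}(N).$$
The continuous ensemble satisfies this with no error. By (2.2), the cumulants of order at least $2$ of the two ensembles thus differ by $o_{\mathbb P}(N)$.

The continuous variance is $\sum_k|\hat f(k)|^2\,|B_L\setminus(B_L+k)|=N\sigma^2(f)+o(N)$. For $d=1$, the continuous cumulants of order at least $3$ tend to zero [15]. This proves (3.1). ∎

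**Remark 5.4.** For $d=1$, we deduced (3.1) using only the conclusion of lemma 5.1.

## 6. Harmonic ensembles on the sphere

Let $P_\ell$ be the discrete kernel for $\mathcal V_\ell$, and let $\Pi_\ell=P_\ell-P_{\ell-1}$. Multiplication by the $j$-th coordinate, denoted by $H_j$, is self-adjoint and raises degrees by at most one. Hence
$$H_j=A_j+B_j+A_j^*,\qquad A_j=\sum_\ell\Pi_{\ell+1}H_j\Pi_\ell,\qquad B_j=\sum_\ell\Pi_\ell H_j\Pi_\ell.$$
These matrices have norm at most $1$. We give $A_j,B_j,A_j^*$ the degrees $1,0,-1$.

For a fixed noncommutative polynomial $W$ in these matrices, write $W\approx0$ if $\mathbb E\|W\Pi_{L+r}\|_F^2=o(N)$ for every fixed $r\in\mathbf Z$. Such polynomials form a two-sided ideal.

### 6.1. Asymptotic commutativity

**Lemma 6.1.** *For all $i,j$, we have $B_j\approx0$, $[A_i,A_j]=0$ and $[A_i,A_j^*]\approx0$. Moreover $\sum_jA_j^2=0$ and $2\sum_jA_j^*A_j\approx I$.*

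*Proof.* Let $\ell=L+O(1)$, and put $a_\ell=\sum_j\|A_j\Pi_\ell\|_F^2$. This is the sum of the variances of the coordinates for the kernel $P_\ell$. Take $f=h=x(j)$ in (4.2) and sum over $j$. Since $\sum_j|\nabla x(j)|^2=d$, we get $\mathbb E\,a_\ell=N/2+o(N)$.

On the other hand, $\sum_jH_j^2=I$ gives
$$a_\ell+a_{\ell-1}+\sum_j\|B_j\Pi_\ell\|_F^2=\operatorname{tr}\Pi_\ell=N+o(N).$$
Hence $B_j\approx0$.

We now apply this conclusion to moved data. Fix a unit vector $u$, and write $H=\sum_ju_jH_j=A+B+A^*$. Fix $t\in(0,1)$. The points $\phi_{t/L}(x_i)$ are iid and satisfy (4.3), with a smaller $\varepsilon$. We mark their matrices with a tilde. Below, $\mathcal E$ denotes any matrix of operator norm $O(t^2+1/L)$.

By the proof of proposition 4.1, $\tilde P_\ell$ projects onto $w_{t/L}^{-\ell}\operatorname{ran}P_\ell$, and $w_{t/L}^{-\ell}=I-tH+\mathcal E$. Therefore
$$\tilde P_\ell=P_\ell-t(Q_\ell HP_\ell+P_\ell HQ_\ell)+\mathcal E=UP_\ell U^*+\mathcal E,\qquad U=e^{-t(A-A^*)},$$
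where we used $Q_\ell HP_\ell=[A,P_\ell]$. This is the classical Toda flow, to first order. Since $\tilde H=H+\mathcal E$, it follows that
$$U^*\tilde\Pi_\ell\tilde H\tilde\Pi_\ell U=\Pi_\ell\big(H+t[A-A^*,H]\big)\Pi_\ell+\mathcal E=B\Pi_\ell+2t[A,A^*]\Pi_\ell+\mathcal E.$$

The last error has rank $O(N)$, because all the other terms do. Both the left side and $B\Pi_\ell$ have expected squared Frobenius norm $o(N)$. Thus
$$\limsup N^{-1}\,\mathbb E\|[A,A^*]\Pi_\ell\|_F^2\le Ct^2.$$
Letting $t\to0$ gives $[A,A^*]\approx0$. Polarizing in $u$ gives $[A_i,A_j^*]+[A_j,A_i^*]\approx0$.

The degree $0$ part of $[H_i,H_j]=0$ gives $[A_i,A_j^*]-[A_j,A_i^*]\approx0$, so each commutator is negligible. The remaining claims are the degree $2$ part of $[H_i,H_j]=0$, and the parts of degree $2$ and $0$ of $\sum_jH_j^2=I$. ∎

### 6.2. A measure on great circles

From any subsequence, extract another along which $\mathbb E\,T(\cdot)/m$ converges weakly to a probability measure $\rho$, and along which
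$$\nu_r(W)=\lim N^{-1}\,\mathbb E\operatorname{tr}(\Pi_{L+r}W)$$
exists for all $W$ and $r$.

By lemma 6.1, $\nu_r$ descends to a positive unital functional on polynomials in *commuting* variables $a_j,\bar a_j$, subject to
$$\sum_ja_j^2=0,\qquad\sum_j|a_j|^2=\tfrac12.$$
In the Hilbert space associated with this functional, the $a_j$ act as bounded commuting normal operators. By the spectral theorem, $\nu_r$ is integration against a probability measure on the set of such $a\in\mathbf C^{d+1}$. This set parametrizes the unit-speed great circles $\gamma(\theta)=ae^{i\theta}+\bar ae^{-i\theta}$.

The measure is invariant under shifts of $\theta$, because $\nu_r$ vanishes on terms of nonzero degree. It does not depend on $r$, because
$$\sum_j\operatorname{tr}(\Pi_{\ell+1}A_jWA_j^*)=\sum_j\operatorname{tr}(\Pi_\ell WA_j^*A_j).$$
We call it $\nu$.

For a polynomial $f$, let $f_k$ be the degree $k$ part of $f(H_1,\dots,H_{d+1})$. Its image in the commutative algebra is $\widehat{f\circ\gamma}(k)$. Hence
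$$\frac{\mathbb E\,\mathbf{Cov}(f,g)}N=\frac1N\sum_{k\ge1}\sum_{\ell=L-k+1}^L\mathbb E\operatorname{tr}(\Pi_\ell\, g_{-k}f_k)\longrightarrow\int\sum_{k\ge1}k\,\widehat{f\circ\gamma}(k)\,\widehat{g\circ\gamma}(-k)\,d\nu.\tag{6.1}$$

**Lemma 6.2.** *Let $\bar\nu$ be the law of $\gamma(0)$ under $\nu$. Then $\rho=\bar\nu=\omega$.*

*Proof.* Write $h_j=x(j)$. Divide (4.2) by $m$, use (6.1), and take real parts. By Parseval's identity and shift invariance, every real polynomial $f$ satisfies
$$\int\nabla h_j\cdot\nabla f\,d\rho=2d\operatorname{Re}\int\widehat{f\circ\gamma}(1)\,\bar a_j\,d\nu=d\int fh_j\,d\bar\nu.$$
Taking $f=h_jg$ and summing over $j$ gives $\rho=\bar\nu$. Taking $f=h_ig$ and antisymmetrizing in $i,j$ gives
$$\int(h_i\nabla h_j-h_j\nabla h_i)\cdot\nabla g\,d\rho=0.$$
These vector fields generate the rotations, so $\rho=\omega$. ∎

*Proof of theorem 3.2, ii) and iii).* If $p=1$, then $\nu$ is invariant under the orthogonal group, and so it is uniform.

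If $d=2$, an unoriented great circle is determined by its pair of poles. The measure $\bar\nu$ is the Funk transform of the symmetric law of these poles. This transform multiplies spherical harmonics of degree $2k$ by the value at $0$ of the Legendre polynomial of degree $2k$, which is nonzero. By lemma 6.2, the unoriented circle is therefore uniform.

For real $f=g$, the integrand in (6.1) depends only on the unoriented circle. In both cases, every subsequential limit of $\mathbb E\,\mathbf{Var}(f)/N$ thus equals $\sigma^2(f)$. By corollary 4.3, $\mathbf{Var}(f)$ has standard deviation $o(\sqrt m)=o(N)$. This proves (3.1). ∎

**Remark 6.3.** For the continuous ensemble, $B_j=0$ by parity, and $A_j^*Y=\partial_jY/(2\ell+d-1)$ for homogeneous harmonic $Y$ of degree $\ell$. On such $Y$, this gives $(2\ell+d+1)A_j^*A_j=I+(2\ell+d-3)A_jA_j^*$. The conclusions of lemma 6.1 follow, and (6.1) confirms that the continuous variance is $N\sigma^2(f)+o(N)$.

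## 7. The exact threshold on the circle

We prove theorem 3.3. Here $p=1$ and $N=1$, and (4.3) is no longer assumed.

### 7.1. Sufficiency

Assume $(n-m)/\sqrt n\to\infty$. In (5.4), the remainder is $\mathcal R=\mathbb E[T(z)\sum_i\bar x_i]$, for an ensemble of size $m+O(1)$. Thus $|\mathcal R|\le\sqrt n\,\|T(z)\|_{L^2(\mathbb P)}$.

Theorem 3.2 covers $m\le n/2$, so we may assume $m>n/2$. By (5.4) and remark 5.4, it is then enough to prove the following.

**Lemma 7.1.** *If $(n-m)/\sqrt n\to\infty$, then $\|T(z)\|_{L^2(\mathbb P)}=o(\sqrt n)$.*

*Proof.* Let $\Phi_k$ be the monic orthogonal polynomials of $\mu_n$, and let $\alpha_k=-\overline{\Phi_{k+1}(0)}$, with $\alpha_{-1}=-1$. The Szegő recursion [16, chapter XI] gives the standard identities
$$T(z)=-\sum_{k=0}^{m-1}\bar\alpha_k\alpha_{k-1},\qquad\|\Phi_m\|^2_{L^2(\mu_n)}=\prod_{k=0}^{m-1}(1-|\alpha_k|^2).$$
Hence $|T(z)|\le1+2S$, where $S=-\log\|\Phi_m\|_{L^2(\mu_n)}\ge0$.

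Let $\Omega(z)=\prod_i(z-x_i)$. For any monic polynomial $W$ of degree $n-m-1$, Lagrange interpolation gives $\sum_i\Phi_m(x_i)W(x_i)/\Omega'(x_i)=1$. Therefore
$$S\le\log n+\max_i\big(\log|W(x_i)|-\log|\Omega'(x_i)|\big).\tag{7.1}$$
Reversing and conjugating coefficients preserves the modulus on the circle. So (7.1) also holds for every $W$ of degree at most $n-m-1$ with $W(0)=1$.

Put $r=1-n^{-1/2}$ and
$$g(z)=\sum_i\log(1-r\bar x_iz)=-\sum_{k\ge1}\frac{r^kz^k}k\sum_i\bar x_i^k.$$
Fix $J$, and let $g_J$ be the truncation of $g$ at degree $J$. Set $q=\lfloor(n-m-1)/J\rfloor$ and $W=(1+g_J/q)^q$. Since $\log|W|\le\operatorname{Re}g_J+|g_J|^2/(2q)$,
$$S\le\log n+\frac{\|g_J\|_\infty^2}{2q}+\|g-g_J\|_\infty+\max_i\big(\operatorname{Re}g(x_i)-\log|\Omega'(x_i)|\big).\tag{7.2}$$

The second term has $L^2(\mathbb P)$ norm at most $C_J\,n/(n-m)=o(\sqrt n)$.

For the third term, let $b_K$ be the part of $g$ with frequencies in $(K,2K]$. At each $z$, it is a sum of $n$ iid centered variables bounded by $r^K$, with variance at most $r^{2K}/K$. As $b_K^2$ has at most $2K$ frequencies,
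$$\mathbb E\|b_K\|_\infty^4\le2K\,\mathbb E\int|b_K|^4d\omega\le Cr^{4K}(n^2/K+n).$$
Summing over $K=J,2J,4J,\dots$, the third term has $L^2(\mathbb P)$ norm at most $C(n^{1/2}J^{-1/4}+n^{1/4}\log n)$.

The last term is at most $\max_i|\sum_{j\ne i}\psi(x_i\bar x_j)|$, where
$$\psi(z)=\log\frac{|1-rz|}{|1-z|}=\frac12\log\Big(r+\frac1{n|1-z|^2}\Big).$$
This function has mean zero, and its second and eighth moments are $O(n^{-1/2})$. By Rosenthal's inequality, applied given $x_i$, each sum has eighth moment $O(n^2)$. The maximum therefore has $L^8(\mathbb P)$ norm $O(n^{3/8})$.

Thus $\limsup\|S\|_{L^2(\mathbb P)}/\sqrt n\le CJ^{-1/4}$, with $C$ independent of $J$. Let $J\to\infty$. ∎

### 7.2. Necessity

Suppose that $n-m\le A\sqrt n$ along a subsequence, and let $h=\operatorname{Re}z$. Consider the expected sum of $h$ over the discarded points,
$$U(s)=\sum_ih(\phi_sx_i)-T(h)(\phi_sX_n).$$
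We have $|U|\le n-m$. By (4.1) and $\tau_i\le1$, we also have $U'(s)\ge(m-1)\mathbf{Var}(h)(\phi_sX_n)$. For fixed $R$ and large $n$, it follows that
$$\frac{\sqrt n}R\int_0^{R/\sqrt n}\mathbf{Var}(h)(\phi_sX_n)\,ds\le\frac{3A}R.\tag{7.3}$$

If the CLT held for $h$, with variance $\sigma^2(h)=1/2$, then $\mathbb P(\mathbf{Var}(h)<1/4)\to0$. The density of $\phi_s(x_i)$ is a Poisson kernel, with $\int p_s^2\,d\omega=\cosh s$. For $0\le s\le R/\sqrt n$, the density of $\phi_sX_n$ thus has squared $L^2$ norm at most $e^{R^2/2}$.

By Cauchy–Schwarz, $\mathbb P(\mathbf{Var}(h)(\phi_sX_n)<1/4)\to0$ uniformly in such $s$. The left side of (7.3) then has expectation at least $1/4-o(1)$, which is a contradiction for $R>12A$. ∎

## 8. Discussion and perspectives

For these ensembles, the continuous fluctuations appear long before the kernels converge. The proofs need few of the data points to be frozen, and they need the law of the data to change slowly under a conformal flow. Three questions are left open.

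**Centering.** At positive density, our CLT is centered at the conditional mean $T(f)$. We replace it by $m\int f\,d\omega$ only for uniform data with $m\log m=o(n)$. Going further requires a better bound on the influence of frozen points.

**The critical window.** For $d\ge2$, we have not determined how small $n-m$ can be. Since $\mathbf{Var}(f)\le\|f\|_\infty^2(n-m)$, it must be at least of order $m^{1-1/d}$.

**Other spaces.** For non-uniform data on $\mathbb S^d$ with $d\ge3$, lemma 6.2 holds but does not determine $\nu$. On a general manifold, or for the graph-based kernels of [9], there is no exact conformal symmetry, and a substitute for proposition 4.1 would be needed.

## Appendix A. Missing proofs from section 4

We prove proposition 4.2. Let $G$ be the matrix of the form $g\mapsto\sum_{i\le n_0}|g(x_i)|^2$ in an $L^2(\omega)$-orthonormal basis of $\mathcal V_{L'}$. Let $\mathsf n(t)$ be the number of eigenvalues of $G/M$ in $[0,t]$.

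We use two facts. The reproducing kernel of $\mathcal V_{L'}$ equals $M$ on the diagonal. Also, since $p\ge p_{\min}$, the first $n_0$ data points can be generated so as to contain a $\mathrm{Binomial}(n_0,p_{\min})$ number of iid uniform points.

### A.1. Frozen points create small eigenvalues

**Lemma A.1.** *For large $L$, $\mathbb E\,\mathsf F\le(4/\eta)\,\mathbb E\,\mathsf n(32L^{-1/4})$.*

*Proof.* The $\tau_i$ increase with the space, so it suffices to count the frozen points for $\mathcal V_{L'}$. Let $P$ be its discrete kernel, let $t=L^{-1/4}\le1/8$, and let $\mathcal I$ be the set of frozen indices larger than $n_0$.

The form $\|v-Pv\|^2$ on $\mathbf C^{\mathcal I}$ has trace at most $t|\mathcal I|$. It is therefore at most $2t\|v\|^2$ on a subspace of dimension at least $|\mathcal I|/2$. For $v$ in this subspace, the polynomial $g_v$ with values $Pv$ satisfies
$$\sum_{i\le n_0}|g_v(x_i)|^2\le2t\|v\|^2\le8t\sum_{i\in\mathcal I}|g_v(x_i)|^2.$$
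In particular, $v\mapsto g_v$ is injective there.

The form $\sum_{i\in\mathcal I}|g(x_i)|^2$ has trace $M|\mathcal I|$, so it is at most $4M\|g\|^2$ on a subspace of codimension at most $|\mathcal I|/4$. The min-max principle gives $\mathsf n(32t)\ge|\mathcal I|/4$. Finally, $\mathbb E|\mathcal I|\ge\eta\,\mathbb E\,\mathsf F$ by exchangeability. ∎

### A.2. The torus

**Lemma A.2.** *There is a constant $R_0$ such that, for $R_0\le R\le L'$, the data can be coupled with a set $Y$ of $M$ points satisfying*
$$\mathbb E\,\#(Y\setminus X_{n_0})\le CMe^{-cR^d},\qquad\mathbb E\sum_j\log^-\lambda_j(G_Y/M)\le(dR+1)M.$$
*Here $G_Y$ is the analogue of $G$ for $Y$.*

*Proof.* Let $\zeta$ range over the $M$ points whose coordinates are $L'$-th roots of unity, and put $r=e^{-R/L'}$. Let the $Y_\zeta$ be independent, with densities
$$k_\zeta(x)=\prod_j\frac{1-r^2}{|x(j)-r\zeta(j)|^2}.$$
The logarithm of the modulus of a polynomial is subharmonic in each variable. Hence
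$$\mathbb E\log|\det(Y_\zeta^a)_{\zeta,a}|^2\ge\log|\det((r\zeta)^a)_{\zeta,a}|^2\ge M\log M-dRM.$$
Thus $\mathbb E\log\det(G_Y/M)\ge-dRM$. Since $\operatorname{tr}(G_Y/M)=M$, the second bound follows.

For the coupling, take a Poisson process of intensity $\omega\otimes dt$ on $\mathbb T^d\times\mathbf R_+$. Start from the zero function. For each $\zeta$ in turn, add the smallest multiple $\xi_\zeta k_\zeta$ that makes the graph meet a new point, and call its abscissa $Y_\zeta$. By [13, proposition 4.1], all the $\xi_\zeta$ and $Y_\zeta$ are independent, $\xi_\zeta$ is a standard exponential, and $Y_\zeta$ has density $k_\zeta$. The selected points lie on or below the graph of $\Gamma=\sum_\zeta\xi_\zeta k_\zeta$.

For $R\ge R_0$ we have
$$\sum_\zeta k_\zeta\le M\coth(R/2)^d\le(1+\eta)M,\qquad k_\zeta\le3^dM/R^d.$$
A Chernoff bound gives $\mathbb P(\Gamma(x)>(1+2\eta)M)\le e^{-cR^d}$ for each $x$. By independence, the expected number of selected points above height $(1+2\eta)M$ is at most $Me^{-cR^d}$.

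The points below that height form a uniform sample of $\mathrm{Poisson}((1+2\eta)M)$ size. Since $n_0p_{\min}\ge(1+3\eta)M$, they can be included in $X_{n_0}$, except with probability $Ce^{-cM}\le Ce^{-cR^d}$. ∎

By interlacing, for $t<1$,
$$\mathbb E\,\mathsf n(t)\le\frac{(dR+1)M}{\log(1/t)}+CMe^{-cR^d}.$$
Taking $R$ a large multiple of $\log\log L$ and using lemma A.1 gives the claimed value of $\theta_L$.

Now take $R^d$ a large multiple of $\log L$. Then $Y\subset X_{n_0}$ with high probability. By Markov's inequality, for each $A>0$, we have $\det(G/M)^{1/M}\ge e^{-AR}$ with probability at least $1-C/A-o(1)$.

Split the data into $\lfloor n/n_0\rfloor$ blocks of size $n_0$, with matrices $G^{(b)}$. At least half of them satisfy this bound, with probability at least $1-2C/A-o(1)$. Minkowski's determinant inequality gives
$$D(B_{L'})^{1/M}\ge\frac Mn\sum_b\det(G^{(b)}/M)^{1/M},$$
which is then at least $ce^{-AR}$. This proves (4.4).

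### A.3. The sphere

Let $PW$ be the space of functions in $L^2(\mathbf R^d)$ with spectrum in the unit ball. Let $k(v)$ be the average of $e^{iv\cdot\xi}$ over that ball. We normalize the Lebesgue measure $dv$ so that $k(u-v)$ is the reproducing kernel of $PW$. Note that $k(0)=1$.

**Lemma A.3.** *Let $\Xi$ be a Poisson process of intensity $\varrho\,dv$, with $\varrho>1$. Almost surely, no nonzero $f\in PW$ vanishes on $\Xi$.*

*Proof.* Otherwise, by ergodicity, such an $f$ exists almost surely. Set
$$\chi(u,\Xi)=\sup\{|f(u)|:f\in PW,\ \|f\|\le1,\ f|_\Xi=0\}.$$
By analyticity, $\chi(u,\Xi)>0$ for almost every $u$. By stationarity, $\chi(0,\Xi)>0$ almost surely. By Mecke's formula, for large $A$, the points $u\in\Xi$ with $\chi(u,\Xi\setminus u)>1/A$ have intensity $\varrho'>1$.

We now argue as in [12]. Let $J$ be the set of these points in the ball of radius $R$, and let $\mathcal W$ be the span of the $k(\cdot-u)$, $u\in J$. There are $f_u\in\mathcal W$ with $\|f_u\|\le A$ and $f_u(u')=\mathbf 1_{u=u'}$ on $J$.

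The function $\sum_{u\in J}f_u(v)k(v-u)$ is the diagonal of the reproducing kernel of $\mathcal W$. It is thus at most $1$, and its integral is $|J|$. Splitting this integral at $|v|=R+r$ gives
$$|J|\le\mathrm{vol}\{|v|\le R+r\}+|J|\,A\,\|k\|_{L^2(|v|>r)}.$$
Take expectations, then let $R\to\infty$, and then $r\to\infty$. We find $\varrho'\le1$, a contradiction. ∎

By lemma A.1, it remains to show that $\mathbb E\,\mathsf n(t_L)=o(M)$ whenever $t_L\to0$. Removing points increases $\mathsf n$, so we may assume that $G$ is built from $\lceil(1+2\eta)M\rceil$ uniform points. Suppose that $\mathbb E\,\mathsf n(t_L)\ge2\delta M$ along a subsequence, for some $\delta>0$.

Fix $o\in\mathbb S^d$, and consider the spectral subspace counted by $\mathsf n(t_L)$. Its reproducing kernel at $(o,o)$ is at most $M$, and has mean at least $2\delta M$ by rotation invariance. With probability at least $\delta$, there is therefore $g\in\mathcal V_{L'}$ with
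$$\|g\|_{L^2(\omega)}=1,\qquad|g(o)|^2\ge\delta M,\qquad\sum_i|g(x_i)|^2\le t_LM.\tag{A.1}$$

Use the coordinates $v\mapsto\exp_o(v/L')$. In these coordinates:

- the density of $M\omega$ converges locally uniformly to that of $dv$;
- the data converge in law to a Poisson process $\Xi$ of intensity $(1+2\eta)\,dv$;
- the kernel of $\mathcal V_{L'}$, divided by $M$, converges locally uniformly to $k(u-v)$.

The last point is the Mehler–Heine formula [16, theorem 8.1.1], since this kernel is a multiple of the Jacobi polynomial $P_{L'}^{(d/2,\,d/2-1)}(x\cdot y)$.

By Skorokhod's theorem, we may assume that the rescaled data converge almost surely. With probability at least $\delta$, (A.1) then holds for infinitely many $L$. The corresponding functions $M^{-1/2}g(\exp_o(v/L'))$ are bounded by $1$, and $1$-Lipschitz by Bernstein's inequality. A subsequence converges locally uniformly to some $f$ with $\|f\|\le1$, $f(0)\ne0$ and $f|_\Xi=0$.

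The rescaled kernel sections and their limits all have $L^2$ norm $1$, so their tails are uniformly small. The reproducing formula therefore passes to the limit, and $f\in PW$. This contradicts lemma A.3 and completes the proof of proposition 4.2. ∎
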